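\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[section]

\newcommand{\distp}{\operatorname{dist}_p}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Clust}{\textsc{$k$-Clustering}}

\title{Parameterized $k$-Clustering: A short proof by reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \Clust{} one has to split $n$ vectors of $\Z^d$ into clusters
$C_1,\dots,C_k$ so that
\[
\sum_{j=1}^k\ \min_{c\in\R^d}\sum_{x\in C_j}\|x-c\|_p^p\le D.
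\]
Fomin, Golovach and Simonov solved this problem in time
$2^{\Oh(D\log D)}(nd)^{\Oh(1)}$ for each $p\in(0,1]$. Their proof relies on
derandomized color coding, Chernoff bounds, and Marx's entropy-based
enumeration of subhypergraphs. We prove the same theorem from first
principles, with two deterministic search trees. The first lists the possible
centroids and is pruned by a simple reweighting rule. The second picks
disjoint clusters and is justified by one exchange argument. As a separate
by-product, we improve the running time to $2^{\Oh(D)}(nd)^{\Oh(1)}$.
\end{abstract}

\section{Introduction}

For $p>0$, the distance of order $p$ between $x,y\in\R^d$ is
\[
\distp(x,y)=\|x-y\|_p^p=\sum_{i=1}^d|x[i]-y[i]|^p.
\]
The subject of this paper is the following problem, whose case $p=1$ is
\textsc{$k$-Median} in the $L_1$-norm.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\Clust{} with distance $\distp$\par\smallskip
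\begin{tabular}{@{}lp{0.86\textwidth}@{}}
\emph{Input:} & Vectors forming a multiset $X\subset\Z^d$ of size $n$, an
integer $k\ge1$, and a budget $D\ge0$.\\
\emph{Task:} & Determine if $\sum_{j=1}^k\sum_{x\in C_j}\distp(x,c_j)\le D$
for some partition $C_1,\dots,C_k$ of $X$ and some \emph{centroids}
$c_1,\dots,c_k\in\R^d$.
\end{tabular}
\end{minipage}}
\end{center}

Fomin, Golovach and Panolan~\cite{FGP18} showed that for binary vectors the
problem is fixed-parameter tractable in $D$. Fomin, Golovach and
Simonov~\cite{FGS19} extended this to all integer vectors. Their main theorem
reads as follows.

\begin{theorem}[\cite{FGS19}]\label{thm:main}
For every fixed $p\in(0,1]$, a deterministic algorithm solves \Clust{} with
distance $\distp$ in time $2^{\Oh(D\log D)}(nd)^{\Oh(1)}$.
\end{theorem}

The difficulty lies in finding the centroids. An integral centroid differs
from any member $y$ of its cluster in at most $D$ coordinates, but trying all
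such sets of coordinates takes about $d^D$ steps. In~\cite{FGS19} these sets
are found as the occurrences of small patterns in a hypergraph. The patterns
are sparsified by random sampling, and their occurrences are listed by an
algorithm of Marx~\cite{Marx08}, whose analysis rests on fractional edge
covers and Shearer's entropy lemma. Color coding~\cite{AYZ95} keeps the
clusters disjoint. Later algorithms for clustering with size
constraints~\cite{FGPu21} and with outliers~\cite{BFGS21} also combine color
coding with Marx's theorem, and we know of no earlier proof of
Theorem~\ref{thm:main} that avoids the latter.

\medskip\noindent\textbf{Our results and approaches.}
We give a proof of Theorem~\ref{thm:main} that uses no external result. The
coordinates where the centroid differs from $y$ are chosen one at a time,
while the input vectors near $y$ carry weights. Suppose that the vectors
differing from $y$ in coordinate $i$ hold a fraction $q$ of the total weight.
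Then choosing $i$ has price $\lceil1/q\rceil$, and the weights of these
vectors are multiplied by this price. Few coordinates have a low price, so
few sequences of choices have a small product of prices. The correct sequence
does have a small product: each step at most doubles the total weight, yet it
multiplies the weights of at least half of the cluster by the full price.
Once the centroids are listed, a plain branching algorithm finds the
clusters. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.21\textwidth}|p{0.41\textwidth}|p{0.27\textwidth}|}
\hline
Step & Proof in~\cite{FGS19} & This paper\\\hline
Locating a centroid & Enumeration of patterns, sparsification by Chernoff
bounds, Marx's theorem & One reweighting rule (Lemma~\ref{lem:popular})\\\hline
Keeping the clusters disjoint & Color coding, perfect hash families, the
auxiliary \textsc{Cluster Selection} problem, enumeration of possible costs &
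One branching rule (Theorem~\ref{thm:branch})\\\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

Several ingredients are inherited. The elementary Lemmas~\ref{lem:centroid}
and~\ref{lem:packing}, which we reprove, and the passage from vectors to a
hypergraph are essentially those of~\cite{FGS19}, which builds
on~\cite{FGP18,Marx08}. Listing all possible centroids in advance was done for
the Hamming distance by Fomin, Golovach and Purohit~\cite[Lemma~4]{FGPu21},
by means of Marx's theorem. Our branching rule is a weighted form of
\emph{greedy localization}, a known method for packing
problems~\cite{JZC04,DFRS04}. Comparing a few individual weights with the
total weight is the classical analysis of multiplicative weights; see
Clarkson~\cite{Clarkson95} and the survey~\cite{AHK12}. The statement of
Lemma~\ref{lem:popular} is in substance due to Marx~\cite{Marx08}. Its proof
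is our main contribution and, to our knowledge, is new.

The reweighting rule also gives a better bound, if one is willing to bring
back color coding. We have not found this bound in the literature.

\begin{theorem}\label{thm:single}
For every fixed $p\in(0,1]$, a deterministic algorithm solves \Clust{} with
distance $\distp$ in time $2^{\Oh(D)}(nd)^{\Oh(1)}$.
\end{theorem}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:reduction}
solves \Clust{} given a list of candidate centroids.
Subsection~\ref{sec:fpt} computes such a list and completes the proof of
Theorem~\ref{thm:main}. Subsection~\ref{sec:single}, which is not needed for
that proof, establishes Theorem~\ref{thm:single}. Section~\ref{sec:open}
contains closing remarks.

\section{Preliminaries and notation}\label{sec:prelim}

\noindent\textbf{Cluster notation.}
A \emph{cluster} is a finite multiset $C$ of vectors of $\Z^d$, and its
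members are counted with multiplicity. We write
$\cost(C)=\min_{c\in\R^d}\sum_{x\in C}\distp(x,c)$ and call any minimizer an
\emph{optimal centroid}. Splitting a cluster never increases the total cost,
since both parts may keep the old centroid. We allow empty clusters;
forbidding them would only add the condition $k\le n$. Let
$\Delta(x,y)=\{i: x[i]\ne y[i]\}$. For integer vectors,
\begin{equation}\label{eq:support}
|\Delta(x,y)|\le\distp(x,y).
\end{equation}

\begin{lemma}\label{lem:centroid}
Let $p\in(0,1]$. Every nonempty cluster $C$ has an optimal centroid
$c\in\Z^d$. Moreover, if $y\in C$ and $i\in\Delta(c,y)$, then
$i\in\Delta(x,y)$ for at least half of the vectors $x\in C$.
\end{lemma}

\begin{proof}
The coordinates are optimized independently. The function
$z\mapsto\sum_{x\in C}|x[i]-z|^p$ is concave between any two consecutive
integers and tends to infinity with $|z|$, so it attains its minimum at an
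integer.

For the second statement, let $\delta=|c[i]-y[i]|^p>0$ and change $c[i]$ to
$y[i]$. Each $x$ with $x[i]=y[i]$ gets closer to the centroid by $\delta$.
Each other $x$ gets farther by at most $\delta$, because
$|a+b|^p\le|a|^p+|b|^p$. As $c$ is optimal, vectors of the first kind cannot
outnumber those of the second.
\end{proof}

\noindent\textbf{Complexity.}
From now on $p\in(0,1]$ is fixed, and hidden constants may depend on it. For
$p<1$, costs are sums of $p$-th powers of integers. Like the algorithm
of~\cite{FGS19}, ours forms and compares such sums, and we count these
arithmetic operations as elementary steps. For $p=1$ all costs that we compute
are integers.

\section{From \Clust{} to listing centroids}\label{sec:reduction}

Let $Y$ be the set of distinct vectors of $X$, and let $w(x)$ be the
multiplicity of $x$ in $X$. A set $S\subseteq Y$ stands for the cluster with
$w(x)$ copies of each $x\in S$, and $\cost(S)$ is the cost of that cluster.
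Put $r=|Y|-k$. If $r\le0$, there is a clustering of cost zero, so we assume
$r\ge1$. A \emph{packing} is a sequence of disjoint sets
$C_1,\dots,C_h\subseteq Y$, each of size at least two, with
\[
\sum_{j=1}^h(|C_j|-1)=r\qquad\text{and}\qquad\sum_{j=1}^h\cost(C_j)\le D.
\]

\begin{lemma}\label{lem:packing}
$(X,k,D)$ is a yes-instance if and only if a packing exists. In that case
$r\le D$.
\end{lemma}

\begin{proof}
Given a solution, send each vector to its nearest centroid, preferring the
smallest index. Equal vectors now stay together, so we obtain a partition of
$Y$ into at most $k$ nonempty sets of total cost at most $D$. By splitting
sets we get exactly $k$. Conversely, such a partition is a solution. A
partition of $Y$ has $k$ parts exactly when the numbers $|C|-1$ sum to $r$
over its parts $C$. Singletons contribute nothing to this sum or to the cost.
Hence removing or adding them converts these partitions into packings and
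back.

An integral optimal centroid of $C_j$ equals at most one element of $C_j$ and,
by~\eqref{eq:support}, is at distance at least one from the others. Thus
$\cost(C_j)\ge|C_j|-1$, and summing gives $r\le D$.
\end{proof}

\begin{definition}[Candidate list]
A finite set $L\subset\Z^d$ is a \emph{candidate list} if it contains an
optimal centroid of every nonempty cluster $C\subseteq X$ with $\cost(C)\le D$.
\end{definition}

\begin{theorem}\label{thm:branch}
Given a candidate list $L$, one can solve \Clust{} in time
$2^{\Oh(D\log D)}|L|(nd)^{\Oh(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:packing} we may assume $r\le D$ and look for a packing. For
$S\subseteq Y$ put
\[
\cost_L(S)=\min_{c\in L}\sum_{x\in S}w(x)\distp(x,c).
\]
Then $\cost(S)\le\cost_L(S)$, with equality whenever $\cost(S)\le D$.

We try all $2^{r-1}$ sequences of sizes $s_1,\dots,s_h\ge2$ with
$\sum_j(s_j-1)=r$. Fix one of them. A \emph{state} is a tuple
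$(A_1,\dots,A_h)$ of disjoint subsets of $Y$ with $|A_j|\le s_j$. It is
\emph{good} if some packing has $A_j\subseteq C_j$ and $|C_j|=s_j$ for all
$j$. The search starts with all $A_j$ empty.

If $|A_j|=s_j$ for all $j$, the state is a leaf, and we accept if
$\sum_j\cost_L(A_j)\le D$. This happens exactly when the state is good.
Otherwise we take any $j$ with $|A_j|<s_j$. A \emph{completion} is a set
$B\subseteq Y$ of size $s_j$ that contains $A_j$ and is disjoint from the
other sets of the state. If there is none, the branch ends. If there is one,
we compute a completion $B$ minimizing $\cost_L(B)$. To do so, for each
$c\in L$ we extend $A_j$ by the $s_j-|A_j|$ unused vectors $x$ with the
smallest $w(x)\distp(x,c)$, and we keep the best outcome. Then we branch:
\begin{quote}
for every $x\in B\setminus A_j$ and every $q$ with $|A_q|<s_q$, create a child
state by adding $x$ to $A_q$.
\end{quote}

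It suffices to show that a good state with $|A_j|<s_j$ has a good child. Let
$C_1,\dots,C_h$ witness that the state is good. Then $C_j$ is a completion,
so $B$ exists and $\cost(B)\le\cost_L(B)\le\cost_L(C_j)=\cost(C_j)$. If some
$x\in B\setminus A_j$ lies in some $C_q$ (possibly $q=j$), then adding $x$ to
$A_q$ gives a good child. If not, $B$ is disjoint from every $C_q$ with
$q\ne j$, and replacing $C_j$ by $B$ gives another packing. Then adding any
$x\in B\setminus A_j$ to $A_j$ gives a good child.

Since $h\le r$, the tree has depth at most $\sum_js_j=r+h\le2r$, and each
state has at most $(r+1)r$ children. A state is processed in time
$|L|(nd)^{\Oh(1)}$, and the bound follows.
\end{proof}

\section{Algorithms for distances with $p\in(0,1]$}

\subsection{FPT algorithm with parameter $D$}\label{sec:fpt}

Consider a hypergraph on $\{1,\dots,d\}$ with $m\ge1$ hyperedges, each of size
at most an integer $\ell\ge1$. Hyperedges may be empty or repeated. Call a
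vertex set $P$ \emph{popular} if $|P|\le\ell$ and there is a nonempty
subcollection $H$ of the hyperedges such that each vertex of $P$ lies in at
least half of the members of $H$.

\begin{lemma}\label{lem:popular}
In time $2^{\Oh(\ell\log\ell)}(md)^{\Oh(1)}$ one can compute a family of sets
of size at most $\ell$ that includes all popular sets.
\end{lemma}

\begin{proof}
Let $V$ be the union of the hyperedges; it contains every popular set. To each
sequence $\sigma$ of at most $\ell$ distinct vertices of $V$ we assign a
\emph{price} $\pi(\sigma)$. Give every hyperedge weight $1$, and apply the
following rule to the vertices $i$ of $\sigma$ in order.
\begin{quote}
Let $W$ be the current total weight, and let $W_i>0$ be the current weight of
the hyperedges containing $i$. Multiply the weight of each hyperedge
containing $i$ by $a_i=\lceil W/W_i\rceil$.
\end{quote}
The price $\pi(\sigma)$ is the product of the multipliers $a_i\ge1$, so the
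empty sequence has price $1$. We call $\sigma$ \emph{cheap} if
$\pi(\sigma)\le M$, where $M=(2^\ell m)^2$.

\begin{claim}\label{cl:cheap}
Every ordering $\sigma$ of a popular set $P$ is cheap.
\end{claim}

\noindent
Indeed, a step increases the total weight by $(a_i-1)W_i<W$. So in the end the
total weight, and hence the weight of each hyperedge, is at most $2^\ell m$.
The final weight of a hyperedge $E$ is $\prod_{i\in P\cap E}a_i$. Multiply
these weights over the collection $H$ that makes $P$ popular. Each $a_i$
occurs at least $|H|/2$ times, and therefore
\[
\pi(\sigma)^{|H|/2}\le\prod_{E\in H}\ \prod_{i\in P\cap E}a_i
\le(2^\ell m)^{|H|},
\]
that is, $\pi(\sigma)\le M$.

\begin{claim}\label{cl:few}
There are at most $\ell^sM$ cheap sequences of length $s$.
\end{claim}

\noindent
Indeed, a hyperedge contributes its weight to at most $\ell$ of the numbers
$W_i$. So after any sequence, the multipliers of the possible next vertices
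satisfy
\begin{equation}\label{eq:next}
\sum_i\frac1{a_i}\le\sum_i\frac{W_i}{W}\le\ell.
\end{equation}
By induction on $s$, the sum of $1/\pi(\sigma)$ over all sequences of length
$s$ is at most $\ell^s$. A cheap sequence contributes at least $1/M$ to this
sum, which proves the claim.

\medskip
Prefixes of cheap sequences are cheap. Thus we find all cheap sequences by
starting from the empty one, trying the at most $d$ extensions by one vertex,
and recursing on those that are cheap. We output their vertex sets. By
Claim~\ref{cl:cheap} no popular set is missed, and by Claim~\ref{cl:few} there
are at most $(\ell+1)(4\ell)^\ell m^2$ recursive calls. Each call takes
polynomial time, as all numbers are integers of $\Oh(\ell+\log m)$ bits.
\end{proof}

\begin{theorem}\label{thm:list}
For $D\ge1$, a candidate list can be computed in time
$2^{\Oh(D\log D)}(nd)^{\Oh(1)}$.
\end{theorem}

\begin{proof}
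Put $\ell=\lfloor D\rfloor$. For each $y\in X$, apply Lemma~\ref{lem:popular}
to the hypergraph $G_y$ that has a hyperedge $\Delta(x,y)$ for every $x\in X$
with $|\Delta(x,y)|\le\ell$. For each set $P$ returned, put into $L$ all
integer vectors that agree with $y$ outside $P$ and differ from $y$ by at most
$D^{1/p}$ in each coordinate of $P$. There are at most $(2D^{1/p}+1)^\ell$ of
them, so the running time is as stated.

Let $C\subseteq X$ be a nonempty cluster of cost at most $D$. Take its
centroid $c$ from Lemma~\ref{lem:centroid}, and any $y\in C$.
By~\eqref{eq:support}, every $x\in C$ different from $y$ satisfies
\[
|\Delta(x,y)|\le|\Delta(x,c)|+|\Delta(y,c)|\le\distp(x,c)+\distp(y,c)\le D.
\]
So all the sets $\Delta(x,y)$ with $x\in C$ are hyperedges of $G_y$. By
Lemma~\ref{lem:centroid}, each element of $P=\Delta(c,y)$ lies in at least
half of them. From $\distp(y,c)\le D$ we get $|P|\le\ell$ and
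$|c[i]-y[i]|\le D^{1/p}$ for all $i$. Hence $P$ is popular in $G_y$, and
$c\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Accept if $r\le0$, and reject if $r>D$ (Lemma~\ref{lem:packing}). Otherwise
$D\ge1$. Compute a candidate list by Theorem~\ref{thm:list}. Its size is
bounded by the time spent on it, so Theorem~\ref{thm:branch} solves the
instance in time $2^{\Oh(D\log D)}(nd)^{\Oh(1)}$.
\end{proof}

\subsection{A single-exponential algorithm}\label{sec:single}

The factor $\log D$ above has three sources: a set of coordinates is visited
in all its orderings, the values of a centroid are counted crudely, and the
tree of Theorem~\ref{thm:branch} is large. To deal with the last one we use
color coding~\cite{AYZ95}, as do~\cite{FGP18,FGS19}, in the following form.

\begin{proposition}[Naor, Schulman and Srinivasan~\cite{NSS95}]\label{prop:hash}
Given a finite set $Y$ and an integer $1\le t\le|Y|$, one can construct in
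deterministic time $2^{\Oh(t)}|Y|^{\Oh(1)}$ a family of maps
$Y\to\{1,\dots,t\}$ such that every $t$-element subset of $Y$ is mapped
injectively by one of them.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
As before, we may assume $1\le r\le D$.

\smallskip\noindent\emph{Coordinates.}
In the setting of Lemma~\ref{lem:popular}, we keep just one ordering
$\sigma_P$ of each $P\subseteq V$ with $|P|\le\ell$. Let $\sigma_\emptyset$ be
empty. For $P\ne\emptyset$, let $\sigma_P$ have the \emph{largest} price among
the sequences $(\sigma_{P\setminus\{i\}},i)$ with $i\in P$, ties going to the
smallest $i$. Let $\mathcal F$ be the family of sets $P$ for which $\sigma_P$
is cheap. By Claim~\ref{cl:cheap}, it includes all popular sets. It is closed
under subsets, because $\pi(\sigma_P)\ge\pi(\sigma_{P\setminus\{i\}})$ for all
$i\in P$. So we can build $\mathcal F$ in order of increasing size, computing
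$\sigma_P$ only when all the sets $P\setminus\{i\}$ are already in
$\mathcal F$. This takes time polynomial in $|\mathcal F|$, $m$, $d$ and
$\ell$.

Let $Z_s=\sum_{|P|=s}1/\pi(\sigma_P)$. Sum the inequality
$1/\pi(\sigma_P)\le1/\pi(\sigma_{P\setminus\{i\}},i)$ over all $P$ of size $s$
and all $i\in P$. By~\eqref{eq:next}, this gives $sZ_s\le\ell Z_{s-1}$. Hence
$Z_s\le\ell^s/s!$ and
$|\mathcal F|\le M\sum_sZ_s\le e^\ell M=2^{\Oh(\ell)}m^2$.

\smallskip\noindent\emph{Values.}
In the proof of Theorem~\ref{thm:list}, only the vectors $c$ with
$\distp(y,c)\le D$ are needed. The constant $K=\sum_{z\in\Z}2^{-|z|^p}$ is
finite, and for given $y$ and $P$ the number of these vectors is at most
\[
\sum_{v\in\Z^P}2^{D-\sum_{i\in P}|v[i]|^p}=2^DK^{|P|}=2^{\Oh(D)}.
\]
They can be generated coordinate by coordinate with polynomial delay, since a
partial vector $v$ within the budget can always be completed by zeros. So a
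candidate list $L$ is computable in time $2^{\Oh(D)}(nd)^{\Oh(1)}$.

\smallskip\noindent\emph{Clusters.}
Put $t=\min\{|Y|,2r\}$, so that $t>r$ and a packing has at most $t$ elements.
By adding or removing singletons, a packing exists if and only if some $t$
elements of $Y$ can be partitioned into $t-r$ nonempty sets of total cost at
most $D$. For each map $\chi$ of Proposition~\ref{prop:hash} and each nonempty
$S\subseteq\{1,\dots,t\}$, compute
\[
g(S)=\min_{c\in L}\ \sum_{j\in S}\ \min_{x:\,\chi(x)=j}w(x)\distp(x,c),
\]
where an empty minimum is $\infty$. Accept if, for some $\chi$, the colors can
be partitioned into $t-r$ nonempty sets whose $g$-values sum to at most $D$.
If we accept, the minimizing vectors form the required partition, as vectors
of different colors are distinct. Conversely, if the required partition
exists, then any $\chi$ injective on its $t$ elements makes us accept, since
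$L$ contains an optimal centroid of each part. The best partition of the
colors has value $f_{t-r}(\{1,\dots,t\})$, where $f_1=g$ and
\[
f_{q+1}(S)=\min_{\emptyset\ne T\subsetneq S}\bigl(g(T)+f_q(S\setminus T)\bigr).
\]
All of this takes time $2^{\Oh(t)}|L|(nd)^{\Oh(1)}$, and $t\le2D$.
\end{proof}

\section{Conclusion and open problems}\label{sec:open}

For $p\in(0,1]$, the tractability of \Clust{} comes down to a majority
property of centroids, a reweighting rule, and an exchange argument. The
method says nothing about $p>1$. There a single deviating vector already moves
the optimal centroid, and Lemma~\ref{lem:centroid} fails.

Lemma~\ref{lem:popular} makes no reference to distances, so it may be of use
in other algorithms that invoke Marx's theorem. A concrete question, which we
have not pursued, is whether the factor $\log D$ in the exponent can also be
removed for clustering with size constraints~\cite{FGPu21} or with
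outliers~\cite{BFGS21}.

\end{document}
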